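# Byzantine-Robust Convergence of Remove-then-Clip via a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider DSGD-RTC, the decentralized learning method of Yang and Ghaderi (2024), which combines local momentum with remove-then-clip aggregation to resist Byzantine workers. We give a short, self-contained proof of its convergence theorem for non-convex objectives and heterogeneous data. One induction bounds the disagreement among the benign workers at all times, and one deterministic inequality for the momentum method then gives the rate. The proof covers all mixing matrices allowed by the theorem and uses no Lyapunov function. Its constants are explicit. For unequal edge weights, they contain either a ratio of weights or logarithms of the number of workers. We show by an example that the theorem is false without some dependence of this kind.

## Introduction

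In decentralized learning, workers train a common model by exchanging parameters along the edges of a graph. A single Byzantine worker can corrupt a weighted average, so benign workers need a robust aggregation rule. Yang and Ghaderi (2024) proposed Remove-then-Clip (RTC), which discards the most distant messages and clips the rest. Their Theorem 1 states that, if $\delta_{\max}=\mathcal O(\gamma^2)$ and the momentum parameter is $\alpha=4\eta L$, the time average of the squared gradient norm at the mean benign model is

$$
\mathcal O\Bigg(\frac{\delta_{\max}\zeta^2}{\gamma^2}+\Bigg(\frac{(\frac{\delta_{\max}}{\gamma^2}+\frac1R)\sigma^2}{T}\Bigg)^{\frac12}+\Big(\frac{\zeta}{T\gamma}\Big)^{\frac23}+\Big(\frac{\sigma^{2/3}}{T\gamma^{2/3}}\Big)^{\frac34}+\frac1T\Bigg). \tag{1}
$$

Here $R$ is the number of benign workers, $\gamma$ is their spectral gap, and $\delta_{\max}$, $\sigma$ and $\zeta$ bound the Byzantine weight, the noise and the heterogeneity.

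Bounds of this type are usually proved by writing coupled recursions for several squared errors and combining them in a Lyapunov function. In this paper, we avoid both steps. Our contributions are the following:

- We prove (1) from three short lemmas, without using any external convergence or robustness result. The probabilistic part of the proof is a single variance computation.
- We identify the dependence on the network that (1) leaves implicit. For equal edge weights, as in the experiments of Yang and Ghaderi, (1) holds for large $T$ with constants independent of the network. For arbitrary weights, it holds with an explicit weight ratio, or with factors of $\log R$.
- We construct an attack showing that network-independent constants are impossible for arbitrary weights.

## Related Work

The conference text of Yang and Ghaderi (2024) states its theorem without a proof, so we compare with the analyses of the closest methods. He, Karimireddy, and Jaggi (2022) prove a bound of the same form for self-centered clipping with an oracle radius. They combine recursions for the consensus distance and the momentum errors, extending the server-based analysis of Karimireddy, He, and Jaggi (2021). Farhadkhani et al. (2023) treat a general class of contracting aggregators. They obtain time-uniform bounds from coupled recursions for model drift and momentum drift, and then apply a Lyapunov argument. Gaucher, Dieuleveut, and Hendrikx (2025) give sharp one-step bounds for trimming and clipping on sparse graphs, and obtain convergence through the framework of Farhadkhani et al. The recent server-based analysis of Ruan, Wang, and Liu (2026) also relies on a Lyapunov function.

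Several of our ingredients are known. The weighted bound in Lemma 1 has the form studied by He et al. and Gaucher et al., and comparing surviving Byzantine messages with discarded benign ones is the usual argument for trimming. Bounding the disagreement uniformly in time follows Farhadkhani et al. Unrolling the momentum to isolate the noise appears in Cutkosky and Mehta (2020). Lemma 3 is a deterministic version of the standard momentum-error argument, with the descent inequality used by Li et al. (2021). The step size is tuned as in Koloskova et al. (2020).

Our simplification is to split the momentum once, around the gradient at the mean model, and to use that splitting for both consensus and descent. The consensus bound then needs only the triangle inequality, and the descent bound involves neither the network nor any expectation.

## Problem Formulation

### Network Model

The workers are the vertices of an undirected graph. They form a benign set $\mathcal R$, of size $R$, and a Byzantine set $\mathcal B$. Worker $i$ has neighbors $\mathcal N_i$, and $\overline{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The mixing matrix is $W=[w_{ij}]$. All vector norms are Euclidean.

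**Definition 1.** For $i\in\mathcal R$, let $\delta_i=\sum_{j\in\mathcal B}w_{ij}$, and write $\delta=\delta_{\max}=\max_i\delta_i$. The matrix $\widetilde W$ is the restriction of $W$ to $\mathcal R$, with $\delta_i$ added to the $i$-th diagonal entry. Its spectral gap is $\gamma=1-\|\widetilde W-J\|_2$, where $J=\mathbf 1\mathbf 1^\top/R$.

**Definition 2.** The weight ratio $\kappa$ is the least number $\kappa\ge1$ such that $w_{ib}\le\kappa w_{ij}$ for all $i\in\mathcal R$, $b\in\mathcal N_i\cap\mathcal B$ and $j\in\mathcal N_i\cap\mathcal R$.

When all edges have the same weight, $\kappa=1$ on every graph.

### Byzantine-Robust Decentralized Learning

The benign workers minimize $f=\frac1R\sum_{i\in\mathcal R}f_i$, where $f_i(x)=\mathbb E F_i(x;\xi_i)$. We keep the assumptions of Yang and Ghaderi, with their numbering.

**Assumption 1.** The subgraph induced by $\mathcal R$ is connected.

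**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** $\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|\le\sigma$ for all $i\in\mathcal R$ and $x$.

**Assumption 4.** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i\in\mathcal R$ and $x$.

**Assumption 5.** The set $\mathcal B$ is fixed. Its members see the whole state of the system and send arbitrary messages.

**Assumption 6.** $W$ is symmetric and doubly stochastic, with $w_{ij}>0$ exactly when $j\in\overline{\mathcal N}_i$.

These imply $\delta<1$, $\gamma>0$ and $\kappa<\infty$. We also spell out the conventions implicit in (1). Stochastic gradients are unbiased, fresh samples are independent of one another and of the past, and the bound is in expectation. The objective is bounded below, and we fix $\Delta>0$ with $f(0)-\inf f\le\Delta$. We take $L>0$.

### Preliminary: DSGD-RTC

Starting from $x_i^0=m_i^0=0$, with $\eta>0$ and $\alpha\in(0,1]$, each benign worker computes $g_i^t=\nabla F_i(x_i^t;\xi_i^t)$ and

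$$
m_i^{t+1}=(1-\alpha)m_i^t+\alpha g_i^t,\qquad y_i^t=x_i^t-\eta m_i^{t+1},\qquad x_i^{t+1}=\mathrm{RTC}_i\big(y_j^t,\ j\in\overline{\mathcal N}_i\big).
$$

For $j\in\mathcal B$, the vector $y_j^t$ is whatever $j$ sends to $i$.

To evaluate $\mathrm{RTC}_i$, put $z_j=y_j-y_i$ and sort $\overline{\mathcal N}_i$ by decreasing $\|z_j\|$, breaking ties arbitrarily. Remove the longest initial segment $U$ of total weight at most $\delta$, and let $S$ be the rest. The output is

$$
y_i+\sum_{j\in S}w_{ij}\,\mathrm{CLIP}(z_j,\tau),\qquad \tau^2=\frac1\delta\sum_{j\in S}w_{ij}\|z_j\|^2, \tag{2}
$$

where $\mathrm{CLIP}(\cdot,\tau)$ is the projection onto the ball of radius $\tau$, and $\tau=\infty$ if $\delta=0$.

**Remark 1.** The source describes CLIP as this projection, so we treat the squared norm in its equation (11) as a misprint. Its equation (10) writes an expectation in the radius. We read this conditionally on the received messages, so that a worker can compute the radius, as the source intends.

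## Analysis of the DSGD-RTC Method

We state a bound on the error of one aggregation step, followed by the convergence theorem. The proofs are in the next section.

**Lemma 1.** *For $i\in\mathcal R$ and arbitrary messages, let*

$$
e_i=\mathrm{RTC}_i\big(y_j,\ j\in\overline{\mathcal N}_i\big)-\sum_{j\in\mathcal R}\widetilde w_{ij}y_j,\qquad q_i=\sum_{j\in\mathcal R}w_{ij}\|y_j-y_i\|^2,\qquad r_i=\max_{j\in\mathcal R\cap\overline{\mathcal N}_i}\|y_j-y_i\|.
$$

*Then $\|e_i\|^2\le9\delta\min\{\kappa q_i,\ r_i^2\}$.*

The bound in terms of $r_i$ is a pathwise form of Lemma 1 of Yang and Ghaderi. The bound in terms of $q_i$ can be summed over the workers without losing a factor of $R$.

**Theorem 1.** *Let Assumptions 1–6 hold, and suppose $\rho:=576\,\kappa\delta/\gamma^2\le1$. For $T\ge0$, put $\theta=L\Delta/(T+1)$ and choose*

$$
\alpha=4\eta L=\min\Bigg\{\Big(\frac{\theta}{(\rho+\frac1R)\sigma^2}\Big)^{\frac12},\ \Big(\frac{\theta\gamma^2}{\zeta^2}\Big)^{\frac13},\ \Big(\frac{\theta\gamma^2}{\sigma^2}\Big)^{\frac14},\ \gamma\Bigg\}, \tag{3}
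$$

*omitting entries with a zero denominator. Then the mean benign model $\bar x^t$ satisfies*

$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(\bar x^t)\|^2\le4\rho\zeta^2+24\max\Bigg\{\Big(\big(\rho+\tfrac1R\big)\sigma^2\theta\Big)^{\frac12},\ \Big(\frac{\zeta\theta}{\gamma}\Big)^{\frac23},\ \Big(\frac{\sigma^{2/3}\theta}{\gamma^{2/3}}\Big)^{\frac34},\ \frac\theta\gamma\Bigg\}. \tag{4}
$$

The five terms of (4) correspond, in order, to those of (1). Two features of the constants need comment.

First, the last term carries a factor $1/\gamma$, as it does in He, Karimireddy, and Jaggi (2022). This matters only for small $T$. Once $\theta\le\max\{\gamma\zeta^2,\gamma^2\sigma^2\}$, the term is dominated by the second or third entry of the maximum and can be deleted. If $\sigma=\zeta=0$, Lemma 1 shows that the benign workers always agree, and Lemma 3 below, with $\alpha=1$ and $b^t=0$, gives the bound $12\theta$. Thus (1) holds as printed for all sufficiently large $T$, with constants depending only on $L\Delta$ and $\kappa$.

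Second, $\kappa$ enters both the condition $\delta=\mathcal O(\gamma^2)$ and the bound. Corollary 1 replaces it by logarithms of $R$. Proposition 1 shows that it cannot simply be dropped.

## Proofs

### The Aggregation Error

*Proof of Lemma 1.* If $\delta=0$, then $e_i=0$, so let $\delta>0$. Write $w(A)=\sum_{j\in A}w_{ij}$, and set

$$
P=\min\{\kappa q_i,r_i^2\},\qquad q'=\sum_{j\in S\cap\mathcal B}w_{ij}\|z_j\|^2 .
$$

Clearly $q_i\le P$. We claim that $q'\le2P$.

Let $p$ be the first member of $S$ and let $r=\|z_p\|$. We may assume $r>0$, since otherwise $q'=0$. Put $U^+=U\cup\{p\}$ and $A=U^+\cap\mathcal R$. From $w(U^+)>\delta\ge w(\mathcal B)$ we get $w(A)>w(\mathcal B\setminus U^+)$. So $A$ is a nonempty set of benign neighbors, all at distance at least $r$. This gives $q'\le r^2\le r_i^2$. If $p$ is Byzantine, then $w_{ip}\le\kappa w(A)$. In either case,

$$
q'\le r^2w(S\cap\mathcal B)\le(1+\kappa)\,r^2w(A)\le2\kappa q_i,
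$$

which proves the claim.

By (2),

$$
e_i=\sum_{j\in S\cap\mathcal B}w_{ij}\mathrm{CLIP}(z_j,\tau)-\sum_{j\in U\cap\mathcal R}w_{ij}z_j-\sum_{j\in S\cap\mathcal R}w_{ij}\big(z_j-\mathrm{CLIP}(z_j,\tau)\big).
$$

Each of the first two sums has total weight at most $\delta$. By Cauchy–Schwarz, their norms are at most $\sqrt{\delta q'}$ and $\sqrt{\delta q_i}$. The third sum vanishes if $\tau=0$. Otherwise, $(\|z\|-\tau)_+\le\|z\|^2/(4\tau)$ bounds its norm by $\delta\tau/4\le\frac14\sqrt{\delta(q_i+q')}$. Hence $\|e_i\|\le(\sqrt2+1+\sqrt3/4)\sqrt{\delta P}\le3\sqrt{\delta P}$. ∎

### The Consensus Error

We write $Z=(z_i)_{i\in\mathcal R}$ for an array of random vectors, $\bar z$ for its mean over the workers, and

$$
Z_\perp=(I-J)Z,\qquad \|Z\|_*=\Big(\mathbb E\,\frac1R\sum_{i\in\mathcal R}\|z_i\|^2\Big)^{1/2}.
$$

A single vector is identified with a constant array, so $\|\bar z\|_*\le\|Z\|_*$. The algorithm reads

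$$
Y^t=X^t-\eta M^{t+1},\qquad X^{t+1}=\widetilde WY^t+E^t. \tag{5}
$$

Since $\|y_j-y_i\|^2\le2\|y_j-\bar y\|^2+2\|y_i-\bar y\|^2$, we have $\sum_iq_i\le4\sum_i\|y_i-\bar y\|^2$. Lemma 1 and $\|\widetilde W^k-J\|_2\le(1-\gamma)^k$ therefore give

$$
\|E^t\|_*\le\varepsilon\|Y^t_\perp\|_*,\qquad \sum_{k\ge0}\|\widetilde W^k-J\|_{*\to*}\le\frac1\gamma, \tag{6}
$$

where $\varepsilon=6\sqrt{\kappa\delta}=\gamma\sqrt\rho/4$.

Now split each stochastic gradient into four parts:

$$
g_i^s=\nabla f(\bar x^s)+\big[\nabla f_i(\bar x^s)-\nabla f(\bar x^s)\big]+\big[\nabla f_i(x_i^s)-\nabla f_i(\bar x^s)\big]+\big[g_i^s-\nabla f_i(x_i^s)\big].
$$

The momentum $m_i^{t+1}=\sum_{s\le t}\alpha(1-\alpha)^{t-s}g_i^s$ splits accordingly as

$$
m_i^{t+1}=a^t+h_i^t+c_i^t+n_i^t,
$$

where $a^t$ is the same for all workers. The coefficients $\alpha(1-\alpha)^{t-s}$ sum to at most $1$, so Assumptions 4 and 2 give

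$$
\bar h^t=0,\qquad\|H^t\|_*\le\zeta,\qquad\|C^t\|_*\le L\max_{s\le t}\|X^s_\perp\|_*. \tag{7}
$$

The squares of the coefficients sum to at most $\alpha$. The noise terms have mean zero and are uncorrelated for distinct pairs $(i,s)$. Hence

$$
\|N^t\|_*\le\sigma\sqrt\alpha,\qquad\|\bar n^t\|_*\le\sigma\sqrt{\alpha/R}. \tag{8}
$$

**Lemma 2.** *If $\rho\le1$ and $\alpha=4\eta L\le\gamma$, then for every $t$ both $\|X^t_\perp\|_*$ and $\|Y^t_\perp\|_*$ are at most $D:=2\eta(\zeta+\sigma\sqrt\alpha)/\gamma$.*

*Proof.* Unroll (5). Since $\widetilde W^k-J$ annihilates constant arrays, $a^s$ drops out:

$$
X^t_\perp=\sum_{s<t}(\widetilde W^{t-1-s}-J)E^s-\eta\sum_{s<t}(\widetilde W^{t-s}-J)(H^s+C^s+N^s).
$$

Suppose the claim holds at all times $s<t$. By (6)–(8), and since $\varepsilon\le\gamma/4$ and $\eta L\le\gamma/4$,

$$
\|X^t_\perp\|_*\le\frac{\varepsilon D+\eta LD+\eta(\zeta+\sigma\sqrt\alpha)}{\gamma}\le\frac D4+\frac D4+\frac D2=D.
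$$

In particular, $\|C^t\|_*\le LD$. The formula for $Y^t_\perp$ differs only in that its second sum includes $s=t$, so the same estimate applies to it. ∎

### Descent of the Mean Model

The last lemma is deterministic and concerns a single sequence.

**Lemma 3.** *Let $\alpha=4\eta L\le1$, $x^0=a^{-1}=0$, and*

$$
a^t=(1-\alpha)a^{t-1}+\alpha\nabla f(x^t),\qquad x^{t+1}=x^t-\eta(a^t+b^t),
$$

*where the vectors $b^t$ are arbitrary. Then*

$$
\sum_{t=0}^T\|\nabla f(x^t)\|^2\le\frac{3\Delta}\eta+2\sum_{t=0}^T\|b^t\|^2.
$$

*Proof.* Put $v^t=a^t+b^t$ and $u^t=a^t-\nabla f(x^t)$. Then $u^{t+1}=(1-\alpha)\big(u^t+\nabla f(x^t)-\nabla f(x^{t+1})\big)$, so $\|u^{t+1}\|\le(1-\alpha)\|u^t\|+\frac\alpha4\|v^t\|$. By convexity of the square,

$$
\|u^{t+1}\|^2\le(1-\alpha)\|u^t\|^2+\tfrac\alpha{16}\|v^t\|^2.
$$

Smoothness gives $\|u^0\|^2\le\|\nabla f(0)\|^2\le2L\Delta$. Summing over $t$ and dividing by $\alpha$, we obtain

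$$
\sum_{t=0}^T\|u^t\|^2\le\frac\Delta{2\eta}+\frac1{16}\sum_{t=0}^T\|v^t\|^2. \tag{9}
$$

Smoothness also gives $f(x^{t+1})\le f(x^t)-\eta\langle\nabla f(x^t),v^t\rangle+\frac12L\eta^2\|v^t\|^2$. Substituting $2\langle\nabla f(x^t),v^t\rangle=\|\nabla f(x^t)\|^2+\|v^t\|^2-\|u^t+b^t\|^2$ and using $\eta L\le\frac14$ yields

$$
\|\nabla f(x^t)\|^2+\tfrac34\|v^t\|^2\le\tfrac2\eta\big(f(x^t)-f(x^{t+1})\big)+2\|u^t\|^2+2\|b^t\|^2.
$$

Sum over $t$ and insert (9). The terms in $v^t$ can be dropped because $\frac18\le\frac34$. ∎

*Proof of Theorem 1.* Averaging (5) over the workers gives

$$
\bar x^{t+1}=\bar x^t-\eta(a^t+b^t),\qquad b^t=\bar n^t+\bar c^t-\bar e^t/\eta.
$$

By (6)–(8) and Lemma 2,

$$
\|b^t\|_*\le\sigma\sqrt{\frac\alpha R}+\Big(L+\frac\varepsilon\eta\Big)D=\sigma\sqrt{\frac\alpha R}+\frac12\Big(\frac\alpha\gamma+\sqrt\rho\Big)\big(\zeta+\sigma\sqrt\alpha\big).
$$

Apply Lemma 3 on each sample path, take expectations, and use $(x+y)^2\le2x^2+2y^2$:

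$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(\bar x^t)\|^2\le\frac{12\theta}\alpha+4\rho\zeta^2+4\Big[\alpha\Big(\rho+\frac1R\Big)\sigma^2+\frac{\alpha^2\zeta^2}{\gamma^2}+\frac{\alpha^3\sigma^2}{\gamma^2}\Big].
$$

By (3), each of the three terms in brackets is at most $\theta/\alpha$. The right side is therefore at most $4\rho\zeta^2+24\theta/\alpha$, which is (4). ∎

## Dependence on the Weights

The proof of Theorem 1 is complete. This section examines its constants when the edge weights are very unequal.

### A Bound Without the Weight Ratio

**Corollary 1.** *Let $\ell=4(1+\ln R)$. Theorem 1 remains true when $(\kappa,\gamma,\sigma^2)$ is replaced throughout by $(1,\gamma/\ell,\ell\sigma^2)$.*

*Proof.* Repeat the proof with $\|Z\|_*=(\mathbb E\max_i\|z_i\|^2)^{1/2}$. Only (6) and the first bound in (8) need to be checked again.

The bound in terms of $r_i$ in Lemma 1 gives $\|E^t\|_*\le6\sqrt\delta\,\|Y_\perp^t\|_*$.

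The operator norm of $\widetilde W^k-J$ is at most its largest absolute row sum, which is at most

$$
\min\{2,\sqrt R(1-\gamma)^k\}\le2\big(\sqrt R(1-\gamma)^k\big)^{4/\ell}\le4(1-4\gamma/\ell)^k.
$$

The last step uses $R^{2/\ell}\le\sqrt e$ and Bernoulli's inequality. These bounds sum to $\ell/\gamma$.

For the noise, we use Theorem 3.5 of Pinelis (1994): if Hilbert-space martingale differences satisfy $\|d_s\|\le\beta_s$ almost surely for constants $\beta_s$, then $\mathbb P(\|\sum_sd_s\|\ge r)\le2\exp\big(-r^2/(2\sum_s\beta_s^2)\big)$. For $\sigma>0$, a union bound gives $\mathbb P(\max_i\|n_i^t\|^2\ge u)\le\min\{1,2Re^{-u/(2\alpha\sigma^2)}\}$. Integrating over $u$ yields $\|N^t\|_*^2\le2\alpha\sigma^2(1+\ln2R)\le\ell\alpha\sigma^2$. The case $\sigma=0$ is trivial. ∎

### An Attack on Unequal Weights

The attack below cancels the benign averaging step, as the DISSENSUS attack of He, Karimireddy, and Jaggi (2022) does. Edges of very small weight allow its messages to survive the removal phase.

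**Proposition 1.** *There is $\gamma_0>0$ with the following property. For every $\delta\in(0,\frac18]$, some instance satisfies Assumptions 1–6 with $\delta_{\max}=\delta$, $\gamma\ge\gamma_0$, $L=\Delta=1$, $\sigma=0$ and $\zeta=\delta/2$. On this instance, for every $\alpha=4\eta\in(0,1]$, the Byzantine workers can force $\|\nabla f(\bar x^t)\|\ge\zeta$ for all $t$.*

If (1) and its hypothesis had constants independent of the network, letting $T\to\infty$ would give $\zeta^2=\mathcal O(\delta\zeta^2/\gamma_0^2)$. This is false for small $\delta$.

*Proof.* **Network.** There are arbitrarily large connected 3-regular graphs whose second smallest Laplacian eigenvalue is at least an absolute constant $\lambda>0$ (Hoory, Linial, and Wigderson 2006). Place the benign workers on one that is so large that the greatest distance $K$ from a fixed root is at least $2/\delta$. Let $\psi_i\in[0,1]$ be the distance from the root to $i$, divided by $K$.

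Give the edges of this graph weight $\frac18$, and call them heavy. Add a light edge of weight $\delta/R$ between $i$ and $j$ whenever $|\psi_i-\psi_j|\ge\frac12$. Every benign worker has a light edge, since $\psi$ takes both values $0$ and $1$. Attach to each benign worker its own Byzantine neighbor with weight $\delta$, and fill the diagonal so that the rows sum to $1$.

Then $w_{ii}\ge\frac38$ and $\widetilde w_{ii}\ge\frac12$, so $\widetilde W$ is positive semidefinite. Adding edges only increases a Laplacian, so $\gamma\ge\gamma_0:=\lambda/8$.

**Objectives.** Work in dimension one and put $G=\zeta(2-\bar\psi)\in[\zeta,2\zeta]$. Let $f'(x)$ be the projection of $x+2$ onto $[-G,G]$, and let $f_i(x)=f(x)+\zeta(\bar\psi-\psi_i)x$. With exact gradients, Assumptions 2–4 hold, and $f(0)-\inf f\le2G\le1$. On $[-1,\infty)$ we have $f'=G\ge\zeta$ and $f_i'=\zeta(2-\psi_i)$. It therefore suffices to keep all benign models in this interval.

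**Attack.** Define $p_0=0$ and $p_{t+1}=p_t+\eta\zeta\big(1-(1-\alpha)^{t+1}\big)$. We show by induction that the attackers can enforce

$$
x_i^t=p_t(\psi_i-2)+\frac\delta4\sum_{s\le t}p_s. \tag{10}
$$

Since $p_{s+1}^2-p_s^2\le2\eta\zeta p_{s+1}\le\frac\delta4p_{s+1}$, equation (10) implies $x_i^t\ge p_t^2-2p_t\ge-1$, as required.

Equation (10) holds at $t=0$. Assume it up to time $t$, and write $p=p_{t+1}>0$. All gradients of worker $i$ so far equal $\zeta(2-\psi_i)$, so $y_i^t=p(\psi_i-2)+\frac\delta4\sum_{s\le t}p_s$.

The light neighbors of $i$ are at distance at least $p/2$ from $y_i^t$. Its heavy neighbors are at distance at most $p/K<p/2$. Their contribution $k_i=\frac18\sum_{j\text{ heavy}}(y_j^t-y_i^t)$ satisfies $|k_i|\le3\delta p/16$. The Byzantine neighbor sends $y_i^t+p/4-k_i/\delta$, which is at distance at most $7p/16$.

The light neighbors thus come first in the sorted order, and their total weight lies in $(0,\delta)$. Every other member of $\overline{\mathcal N}_i$ has weight at least $\delta$, so exactly the light neighbors are removed. No survivor $j$ is clipped, because $\tau^2\ge w_{ij}z_j^2/\delta\ge z_j^2$. Hence $x_i^{t+1}=y_i^t+\delta p/4$, which is (10) at time $t+1$. ∎

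**Remark 2.** The attack works because RTC may remove much less weight than $\delta$. Suppose instead that the weight of one neighbor is split so that exactly $\delta$ is removed, as in the trimmed sum of Gaucher, Dieuleveut, and Hendrikx (2025). Then $w(S\cap\mathcal B)\le w(U\cap\mathcal R)$, so $q'\le q_i$ in the proof of Lemma 1. For this variant, Theorem 1 holds with $\kappa$ replaced by $1$ for every mixing matrix.

## Conclusion

We proved the convergence theorem for DSGD-RTC from a one-step aggregation bound, one induction and one deterministic descent inequality. The explicit constants show that very unequal weights cost at most logarithmic factors, and an example shows that some cost is unavoidable. We leave open the best power of $\log R$ in Corollary 1.
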